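# A Short Proof that Deep, Sparse Sampling is Nearly Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantee of Grover, Basu and Dimitrakakis for Deeper Sparser Sampling (DSS), a planner for Bayesian reinforcement learning. We derive it from one coupling and Markov's inequality, using only the root of the planning tree. The proof removes one of the two assumptions together with its error term, and improves the dependence on the number $N$ of candidate policies from $N^{-1/2}$ to $N^{-1}$. As in the original proof, candidates are ranked by their exact values. When they are ranked by finitely many rollouts, the same bound holds for the value that the planner computes. We show that it can then fail for the true utility of the selected policy, and give a correction.

## 1 INTRODUCTION

In *Bayesian Reinforcement Learning* (BRL), an agent holds a belief over environments and seeks the policy with the highest expected reward under that belief. Finding this *Bayes-optimal* policy requires planning over all future beliefs, which is rarely feasible. The DSS algorithm of Grover et al. (2020) keeps the planning tree small by branching only every $K$ steps, and only over policies that are optimal for models drawn from the belief.

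Their main theorem states that DSS is nearly Bayes-optimal with high probability. Its proof tracks the error of the belief through all stages of the tree. In this paper, we show that a simpler observation suffices: DSS does well as soon as *one* model sampled at the root is close, on average, to the true model.

Section 2 fixes notation and discusses earlier work, and Section 3 describes the algorithm. Section 4 proves the theorem from two elementary lemmas, whose proofs are in Appendix A. Section 5 treats sampled rollouts. Neither it nor the remaining appendices are needed for the main proof.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Markov Decision Process (MDP)

**Definition 1.** An MDP $\mu$ on a finite or countable state set $S$ and a finite action set $A$ assigns to each pair $(s,a)$ a distribution $P_\mu(\cdot\mid s,a)$ of the next state and a distribution of the reward, which lies in $[0,1]$.

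Fix a discount factor $\gamma\in(0,1)$ and an integer $K\ge1$. The value and the $K$-step value of a policy $\pi$ started at $s$ are
$$
V^\pi_\mu(s)\triangleq\mathbb E^\pi_\mu\sum_{t\ge0}\gamma^t r_{t+1},\qquad
U^\pi_\mu(s)\triangleq\mathbb E^\pi_\mu\sum_{t=0}^{K-1}\gamma^t r_{t+1}.
$$
Thus $0\le U^\pi_\mu\le V^\pi_\mu\le 1/(1-\gamma)$. Discounting the first reward as well, as in Equation (1) of Grover et al., multiplies every loss by $\gamma$ and so preserves our bounds. We write $\pi^*_\mu$ for a stationary deterministic optimal policy, with ties broken by a fixed rule, and $V^*_\mu$ for its value.

### 2.2 Bayes Adaptive MDP (BAMDP)

A belief $\beta$ is a probability density over MDPs with respect to a reference measure $d\mu$. The Bayesian utility and the $K$-step utility of $\pi$ are
$$
v^\pi_\beta(s)\triangleq\int V^\pi_\mu(s)\beta(\mu)\,d\mu,\qquad
u^\pi_\beta(s)\triangleq\int U^\pi_\mu(s)\beta(\mu)\,d\mu .
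$$
The Bayes-optimal utility is $v^*_\beta\triangleq\sup_\pi v^\pi_\beta$, where $\pi$ ranges over all adaptive policies. Since $V^\pi_\mu\le V^*_\mu$,
$$
v^*_\beta(s)\le\int V^*_\mu(s)\beta(\mu)\,d\mu. \tag{1}
$$

The BAMDP (Duff, 2002) has pairs $(s,\beta)$ as its states. It draws each observation from the predictive distribution and then updates the belief by Bayes' rule. By the chain rule, this gives the same law on trajectories as drawing $\mu\sim\beta$ once and acting in $\mu$.

### 2.3 Related Work

We group the earlier work by its role in the argument.

**Analysis of DSS:** Grover et al. (2020) split the loss into three parts, passing through the best $K$-step policy and the Thompson sampling policy. The first part uses a belief perturbation argument of Dimitrakakis (2011), summed over the stages. The second uses an MDP approximation lemma of Even-Dar and Mansour (2003). The third uses Hoeffding's inequality and a union bound. DSS and its guarantee are also presented in the thesis of Grover (2022). We know of no different proof.

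**Comparing models:** Our Lemma 1 is a form of the simulation lemma (Kearns and Singh, 2002), and its coupling proof is standard. Lobel and Parr (2024) obtain the sharp form by a related overlap argument. They also record the familiar step of applying the lemma twice to compare optimal policies.

**Sampling models:** Inequality (1) appears in Dimitrakakis (2008). Comparing a sampled policy in the sampled and the true MDP is central to the analysis of posterior sampling (Osband et al., 2013). The analysis of BOSS (Asmuth et al., 2009) uses the fact that one good model among several independent samples is enough.

**Our contribution:** We keep two ideas from Lemma 2 of Grover et al.: truncating after $K$ steps, and averaging the distance between two independent models. By applying them to each candidate separately, we bound the loss of DSS directly. The two intermediate policies, the belief perturbation argument, the sum over stages and Hoeffding's inequality all become unnecessary.

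## 3 DEEPER & SPARSER SAMPLING (DSS)

DSS plans to a horizon $T=KH$ in $H\ge1$ stages, and gives value zero to the leaves. At any other node $(s,\beta)$ it proceeds as follows.

1. Draw $\mu_1,\dots,\mu_N$ independently from $\beta$. The $N$ candidates, repetitions included, are $\pi_i=\pi^*_{\mu_i}$.
2. Roll out each candidate $M$ times for $K$ steps in the BAMDP. A rollout returns its discounted reward plus $\gamma^K$ times the value of the node it reaches, computed recursively. The candidate's *score* is the average return.
3. Select a candidate with the highest score. This score is the value of the node.

The DSS policy follows the selected candidate for $K$ steps and continues in the same way from the node it reaches.

Grover et al. analyse an idealised version of this algorithm. They name the exact solution of the sampled MDPs as one idealisation. Their proof also uses exact ranking, since its last step takes the error of DSS to be the smallest error among the $N$ candidates. Accordingly, in *idealised DSS* the averages in step 2 are replaced by expectations.

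From now on, $\beta$, $\mu_i$ and $\pi_i$ refer to the root. Let $Q_i(s)$ be the exact score of $\pi_i$. Let $v^{\rm DS}_\beta(s)$ be the Bayesian utility of the idealised DSS policy, given $\mu_1,\dots,\mu_N$. In its first $T$ steps this policy collects expected discounted reward $\max_iQ_i(s)$. As rewards are nonnegative,
$$
v^{\rm DS}_\beta(s)\ \ge\ Q_i(s)\ \ge\ u^{\pi_i}_\beta(s)\qquad\text{for all } i \text{ and } s. \tag{2}
$$
We need nothing else about the tree. In particular, the proof also applies if one takes $Q_i=v^{\pi_i}_\beta$ and $v^{\rm DS}_\beta=\max_iQ_i$.

## 4 THEORETICAL ANALYSIS

The original theorem has two hypotheses.

**Assumption 1.** At each stage $h\ge1$ of the tree, the belief $\beta_h$ and its constant approximation $\hat\beta_h$ satisfy $\|\hat\beta_h-\beta_h\|_1\le\epsilon_0/h$.

**Assumption 2.** The beliefs $\beta_t$ satisfy $\beta_t(\mu)\beta_t(\mu')D(\mu,\mu')\le C$ for all $\mu,\mu'$, where
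$$
D(\mu,\mu')\triangleq\sup_{s,a}\|P_\mu(\cdot\mid s,a)-P_{\mu'}(\cdot\mid s,a)\|_1 .
$$

We make explicit two conventions that Grover et al. use in steps (c) and (d) of the proof of their Lemma 2. The models share their reward distributions, and the reference measure has total mass at most one. Appendix C shows that the theorem is false if either is dropped. Our proof does extend to unknown rewards if $D$ compares the joint laws of reward and next state, and to total mass $\Lambda$ if $C$ is replaced by $\Lambda^2C$.

We never use Assumption 1. We use Assumption 2 only at the root, and only in the integrated form
$$
\iint D(\mu,\mu')\,\beta(\mu)\beta(\mu')\,d\mu\,d\mu'\le C. \tag{3}
$$

**Theorem 1.** *Let $\delta\in(0,1)$. Under Assumption 2, with probability at least $1-\delta$, simultaneously for all $s\in S$,*
$$
v^{\rm DS}_\beta(s)\ \ge\ v^*_\beta(s)-\frac{KC+2\gamma^K+(1-\delta^{1/N})}{1-\gamma}. \tag{4}
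$$
*On the same event, for every $\epsilon_0\ge0$ and $M\ge1$,*
$$
v^{\rm DS}_\beta(s)\ \ge\ v^*_\beta(s)-\left(2\epsilon_0K\ln\frac1{1-\gamma^K}+\frac{2(KC+\gamma^K)}{1-\gamma}\right)-\sqrt{\frac{\ln(M/\delta)}{2N(1-\gamma)^2}}. \tag{5}
$$

Inequality (5) is Theorem 1 of Grover et al. (2020). Since $1-\delta^{1/N}\le\ln(1/\delta)/N$, the sampling term in (4) decays as $1/N$.

### 4.1 Proof Overview

The first lemma moves a policy from one model to another. The second shows that some sampled model is good.

**Lemma 1 (Change of Model).** *For any models $\mu,\mu'$, any stationary deterministic policy $\pi$ and any state $s$,*
$$
V^\pi_\mu(s)\le U^\pi_{\mu'}(s)+e(\mu,\mu'),\qquad\text{where}\quad e(\mu,\mu')\triangleq\frac{KD(\mu,\mu')/2+\gamma^K}{1-\gamma}.
$$

**Lemma 2 (Best of $N$).** *Let $Y_1,\dots,Y_N$ be independent and nonnegative, each with mean at most $m$. With probability at least $1-\delta$,*
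$$
\min\{1,Y_1,\dots,Y_N\}\ \le\ m+(1-\delta^{1/N})\ \le\ m+\sqrt{\frac{\ln(1/\delta)}{2N}}.
$$

*Proof of Theorem 1.* Fix $i$ and a model $\mu'$, and put $e=e(\mu_i,\mu')=e(\mu',\mu_i)$. Apply Lemma 1 first to $\pi^*_{\mu'}$ and then to $\pi_i$. At every state,
$$
V^*_{\mu'}\ \le\ U^{\pi^*_{\mu'}}_{\mu_i}+e\ \le\ V^*_{\mu_i}+e\ \le\ U^{\pi_i}_{\mu'}+2e .
$$
Average over $\mu'\sim\beta$, using (1) on the left and (2) on the right. For all $i$ and $s$, this gives
$$
(1-\gamma)\bigl(v^*_\beta(s)-v^{\rm DS}_\beta(s)\bigr)-2\gamma^K\ \le\ Y_i\triangleq K\int D(\mu_i,\mu')\beta(\mu')\,d\mu' .
$$
The left side is also at most $1$. The $Y_i$ are independent, do not depend on $s$, and have mean at most $KC$ by (3). The first inequality of Lemma 2 therefore gives (4). The second gives (5), after enlarging the error terms. ∎

## 5 ANALYSIS OF SAMPLED ROLLOUTS

We now go beyond the idealised algorithm and let each score be an average of $M$ rollouts. Two quantities must then be distinguished. One is the root value $\hat v_\beta(s)$ that the planner computes. The other is the true Bayesian utility $\tilde v_\beta(s)$ of following the selected candidate for $K$ steps, with any continuation.

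**Theorem 2.** *Let Assumption 2 hold, and fix $s\in S$, $M\ge1$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*
$$
\hat v_\beta(s)\ge v^*_\beta(s)-\frac{KC/2+\gamma^K+(1-\delta^{1/N})}{1-\gamma}.
$$
*In particular, (5) holds with $\hat v_\beta(s)$ on the left.*

*(b) With probability at least $1-2\delta$,*
$$
\tilde v_\beta(s)\ge v^*_\beta(s)-\frac{KC/2+2\gamma^K+(1-\delta^{1/N})}{1-\gamma}-\sqrt{\frac{\ln(N/\delta)}{2M(1-\gamma)^2}}.
$$

The last term in (b) is the last term in (5) with $M$ and $N$ exchanged. Some additional term is unavoidable.

**Proposition 1.** *For every $M$, $H$ and $\delta$, there are an instance satisfying Assumptions 1 and 2 and a value of $K$ for which (5), with $\tilde v_\beta(s)$ on the left, fails with probability tending to one as $N\to\infty$.*

The cause is the optimiser's curse (Smith and Winkler, 2006): among many noisy scores, the highest may belong to a poor candidate. Both results are proved in Appendix B.

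## 6 DISCUSSION AND FUTURE WORK

The bound of Grover et al. holds for the utility of idealised DSS, and for the value computed by DSS with any number of rollouts. In both cases it needs no assumption on how beliefs evolve. For the true utility under noisy ranking it is false as printed, and Theorem 2(b) replaces it.

The short proof also shows that the guarantee does not come from depth, as it is the same for $H=1$. Explaining the benefit of deeper trees will need a different bound. Like the original analysis, ours concerns $K$-step policies with exactly solved candidates. It does not cover approximate policy generators, or the cumulative loss of an agent that replans after every action.

## Appendix A: Proofs of Section 4

*Proof of Lemma 1.* Run $\pi$ from $s$ in both models, with rewards $r_t$ in $\mu$ and $r'_t$ in $\mu'$. Any two distributions $p,p'$ can be sampled so as to agree on their common mass $\min(p,p')$, and hence to differ with probability $\|p-p'\|_1/2$. As long as the two runs agree, sample their next reward and state in this way. The event $E$ that they separate within $K$ steps then has probability at most $KD(\mu,\mu')/2$. On every outcome,
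$$
\sum_{t\ge0}\gamma^tr_{t+1}\le\sum_{t=0}^{K-1}\gamma^tr'_{t+1}+\frac{\mathbf 1_E+\gamma^K}{1-\gamma}.
$$
Take expectations. ∎

*Proof of Lemma 2.* Put $q=\delta^{1/N}$ and $Z=\min\{1,Y_1,\dots,Y_N\}$. Markov's inequality gives $\mathbb P(qY_i>m)\le q$. By independence, $qZ\le m$ with probability at least $1-q^N=1-\delta$. On this event, $Z=qZ+(1-q)Z\le m+(1-q)$. The second inequality follows from $4x(1-x)\le1$:
$$
\frac{\ln(1/\delta)}N=\int_q^1\frac{dx}x\ \ge\ \int_q^14(1-x)\,dx=2(1-q)^2 .\qquad∎
$$

## Appendix B: Proofs of Section 5

*Proof of Theorem 2.* Let $\hat Q_i$ be the sampled score of $\pi_i$. Let $\hat R_i$ be the average discounted reward over the first $K$ steps of its $M$ rollouts. The $\hat Q_i$ are i.i.d., and
$$
0\le\hat R_i\le\hat Q_i\le\hat R_i+\frac{\gamma^K}{1-\gamma}\le\frac1{1-\gamma},\qquad \mathbb E[\hat R_i\mid\mu_i]=u^{\pi_i}_\beta(s).
$$

(a) By Lemma 1, followed by (1) and (3),
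$$
\mathbb E\hat Q_i\ \ge\iint U^{\pi^*_\mu}_{\mu'}(s)\,\beta(\mu)\beta(\mu')\,d\mu\,d\mu'\ \ge\ v^*_\beta(s)-\frac{KC/2+\gamma^K}{1-\gamma}.
$$
Apply Lemma 2 to $Y_i=1-(1-\gamma)\hat Q_i\in[0,1]$. With probability at least $1-\delta$,
$$
\hat v_\beta(s)=\max_i\hat Q_i\ \ge\ \mathbb E\hat Q_1-\frac{1-\delta^{1/N}}{1-\gamma}.
$$

(b) An average of $M$ independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $\exp(-2Mx^2)$ (Hoeffding, 1963). Take $x=\sqrt{\ln(N/\delta)/(2M)}$, condition on $\mu_i$, and use a union bound over $i$. With probability at least $1-\delta$, every $i$ satisfies $\hat R_i\le u^{\pi_i}_\beta(s)+x/(1-\gamma)$. For the selected index $j$, we then have
$$
\tilde v_\beta(s)\ \ge\ u^{\pi_j}_\beta(s)\ \ge\ \hat R_j-\frac{x}{1-\gamma}\ \ge\ \hat v_\beta(s)-\frac{\gamma^K+x}{1-\gamma}.
$$
Combine this with (a). ∎

*Proof of Proposition 1.* Let $\gamma=1/2$ and $K=10$. The start state $s$ pays $0$, and three absorbing states pay $0$, $3/4$ and $1$ per step. The action *safe* leads from $s$ to the state paying $3/4$. The action *risky* leads to the state paying $1$ with probability $p$, and otherwise to the state paying $0$.

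The prior gives probability $\eta\le1/8$ to $p=1$, and the rest to $p=1/4$. The reference measure gives each model mass $1/2$. Every reachable belief gives $p=1$ probability at most $4\eta$. Hence Assumptions 1 and 2 hold with $\epsilon_0=8\eta H$ and $C=32\eta$.

The utility of *safe* is $3/4$ and that of *risky* is $1/4+3\eta/4$, so playing *risky* loses more than $1/4$. Fix $\eta>0$ so small that the bracket in (5), which tends to $1/256$ as $\eta\to0$, is below $1/16$. For large $N$, inequality (5) then allows a loss of less than $1/8$.

Each candidate, independently and with probability at least $\eta4^{-M}$, plays *risky* and reaches the state paying $1$ in all its $M$ rollouts. Such a candidate outscores every *safe* one. So DSS plays *risky* with probability at least $1-(1-\eta4^{-M})^N$, which tends to one. ∎

## Appendix C: Necessity of the Two Conventions

Both examples adapt the tiger problem (Kaelbling et al., 1998). Let $\gamma=3/4$, and let the model contain a uniformly random bit $b$. The agent may guess $b$ or listen. Assumption 1 holds with $\epsilon_0=2H$, because $L_1$ distances between beliefs are at most $2$.

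**Unknown rewards, with $D$ comparing only transitions.** Guessing $j$ at the start state $s$ pays $0$ and leads to an absorbing state $z_j$, which pays $\mathbf 1\{j=b\}$ per step. Listening stays at $s$ and pays $b/2$. The transitions are known, so $C=0$.

In each model, guessing correctly at once has value $3$, while listening first has value at most $1/2+9/4<3$. Every candidate therefore guesses at once, and $v^{\rm DS}_\beta(s)=3/2$. Listening once and then guessing shows that $v^*_\beta(s)\ge9/4$. The error allowed by (5) tends to zero as $K,N\to\infty$, so (5) fails.

**Known rewards, with counting measure.** Now a correct guess leads to an absorbing state paying $1$, and a wrong guess to an absorbing state paying $0$. Listening leads to a state $x_b$, where the same actions are available. All other rewards are zero. Again $v^{\rm DS}_\beta(s)=3/2$ and $v^*_\beta(s)\ge9/4$.

Make $n$ copies of each of the two models, differing only at an unreachable state, and take the uniform prior. Every reachable belief gives each model mass at most $1/n$. Under counting measure, Assumption 2 thus holds with $C=2/n^2$. Taking $K$ large, and then $n$ and $N$ large, violates (5).
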